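# Feedback in Input Design for Model Discrimination: The Exact Error Exponent and the Largest Possible Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how reliably two linear Gaussian models can be told apart when the probing input may depend on past outputs. The models are stable and single-input single-output, and their noise filters are known and have stable inverses. Input power is limited on every time interval, up to an allowance that grows sublinearly with the horizon. We show that the optimal error exponent is the maximum, over one scalar, of the value of a convex minimum-entropy $H^\infty$ problem. We then find, up to absolute constants, the largest factor by which feedback can multiply the best open-loop exponent. It is $\kappa^d/d$, where $d\ge1$ bounds the order of the ratio of the two noise filters, $\kappa=e^{8\mathsf G/\pi}=10.30\ldots$, and $\mathsf G$ is Catalan's constant. The same law for the largest gain holds when only the total input energy is limited.

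## I. INTRODUCTION

A fault that is hard to see in normal operation can often be exposed by a small probing signal. That signal can be computed in advance, or it can be revised as measurements arrive. The second option is more expensive to implement, so one would like to know how much reliability it buys. This paper answers the question for a nominal model and a faulty model that are both linear and Gaussian.

Open-loop design is well developed. Frequency-domain designs for change detection were given in [2], and finite-horizon designs based on the Bhattacharyya bound in [3]. Cheong and Manchester [1] allow each model its own dynamics, noise filter and random initial condition. They derive quadratic conditions that guarantee discrimination at a given confidence level, treat these by semidefinite relaxation, and suggest combining the design with feedback control. We use their model structure.

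Closed-loop designs are surveyed in [4]. Linear feedback under bounded uncertainty is studied in [5]. In the stochastic setting, recent work minimizes a Bhattacharyya bound over a receding horizon and demonstrates improvements by simulation [6]. To our knowledge, neither the optimal closed-loop error exponent nor its largest possible ratio to the open-loop exponent has been determined.

Information theory would suggest that the ratio is small. For two memoryless channels, adaptive choice of inputs does not improve the error exponent [7], [8]. For communication in colored Gaussian noise, feedback at most doubles the capacity [9]. Discrimination of dynamic models turns out to behave very differently.

Our contributions are as follows. Section II states the assumptions and recalls the open-loop exponent. Section III gives the exact feedback exponent, for every exponential weighting of the two errors, and policies that approach it. Section IV shows when feedback helps and proves that the largest gain has order $\kappa^d/d$. Section V illustrates the mechanism. Proofs are collected in the Appendix.

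Several tools are borrowed. The link between exponential-quadratic costs, games and minimum-entropy $H^\infty$ problems is due to [11]–[13]. The passage from a finite-horizon convex problem to a stationary one is in the spirit of [10]. We enforce the power limit by a virtual queue [14], and the converse uses exponential weights [15]. The upper bound on the gain uses the analytic cut-off functions of Hardy space interpolation [16].

The variable $z$ denotes the unit delay. A real rational function is *stable* if it has no pole in $|z|\le1$. The set $\mathcal A$ consists of the functions with real Taylor coefficients that are analytic in $|z|<1$ and continuous on $|z|\le1$. For a function on the unit circle, $\langle f\rangle$ is its mean and $\max f$ its maximum. The Euclidean and maximum norms of a signal are $|\cdot|$ and $|\cdot|_\infty$. The letter $C$ denotes constants that do not depend on the horizon.

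## II. MODEL DISCRIMINATION

The system obeys one of the two models
$$
y(t)=G_nu(t)+H_ne(t)+\Xi_n(t)x_n,\qquad t=0,\dots,T-1,\quad n=1,2, \tag{1}
$$
with scalar input and output. We assume throughout:

1. $G_n$, $H_n$ and $1/H_n$ are stable, $\sigma_n:=H_n(0)>0$, and the filters start from rest.
2. The $e(t)$ are independent standard normal variables.
3. The initial condition $x_n$ is a Gaussian vector independent of $e$, with any mean and covariance. The row vectors $\Xi_n(t)$ decay exponentially.

This is the structure of [1], with stability added and the noise levels known. Stationary noise is included, since $x_n$ may contain the state of $H_n$.

A *feedback policy* chooses $u(t)$ as a measurable function of $y(0),\dots,y(t-1)$ and an independent random seed. An *open-loop policy* uses the seed only. Fix a power $P>0$ and allowances $\beta_T\ge0$ with $\beta_T\to\infty$ and $\beta_T/T\to0$. A policy is *admissible* if, for every output record,
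$$
\sum_{t\in\mathcal I}u(t)^2\le P\,\#\mathcal I+\beta_T\quad\text{for every interval }\mathcal I\subset\{0,\dots,T-1\}. \tag{2}
$$
This rules out spending a fixed fraction of the whole budget in a few samples. The plain constraint $|u|^2\le PT$ is treated in Proposition 3.

Let $\alpha_n$ be the probability of a wrong decision when model $n$ is true. For $\rho\in\mathbb R$, let $R_T^{\rm fb}$ be the infimum of $\alpha_1+e^{-\rho T}\alpha_2$ over admissible feedback policies and all tests. Define $R_T^{\rm ol}$ in the same way for open-loop policies. The error exponents are
$$
E_{\rm fb}(P,\rho)=\lim_{T\to\infty}-\tfrac1T\log R_T^{\rm fb},\qquad E_{\rm ol}(P,\rho)=\lim_{T\to\infty}-\tfrac1T\log R_T^{\rm ol}.
$$
The parameter $\rho$ trades false alarms against missed faults. We omit it when $\rho=0$.

The residual of model $n$ is $r_n=H_n^{-1}(y-G_nu)$. Under model $n$ it equals $e+h_n$, where $h_n=H_n^{-1}\Xi_nx_n$. Hence, for any deterministic policy, the density of $y$ is
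$$
p_n(y)=(2\pi\sigma_n^2)^{-T/2}\,\mathbb E_{x_n}\exp\left(-\tfrac12|r_n-h_n|^2\right). \tag{3}
$$

Let $S_n(z)=H_n(z)H_n(1/z)$ be the noise spectra. For $s\in[0,1]$ put $s_1=s$ and $s_2=1-s$. On the unit circle, the weighted distance of a frequency response $Y$ from the two models is
$$
q_{s,Y}=\sum_{n=1}^2s_n\frac{|Y-G_n|^2}{S_n}=b_s+W_s|Y-Y_s^\circ|^2, \tag{4}
$$
where
$$
W_s=\sum_n\frac{s_n}{S_n},\qquad Y_s^\circ=\frac1{W_s}\sum_n\frac{s_nG_n}{S_n},\qquad b_s=\frac{s(1-s)|G_1-G_2|^2}{sS_2+(1-s)S_1}.
$$
The information available without any input is measured by
$$
I_s=\tfrac12\left\langle\log\left(W_sS_1^sS_2^{1-s}\right)\right\rangle=\tfrac12\langle\log W_s\rangle+\sum_ns_n\log\sigma_n\ \ge0 .
$$
The following statement is essentially classical. It says that a sinusoid is the best open-loop input.

**Proposition 1.** Let $F_s^{\rm ol}(P)=I_s+\frac P2\max b_s$. Then $E_{\rm ol}(P,\rho)$ exists and equals $\max_{0\le s\le1}\{F_s^{\rm ol}(P)+(1-s)\rho\}$.

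## III. FEEDBACK INPUT DESIGN FOR MODEL DISCRIMINATION

**Theorem 1.** Under Assumptions 1–3 and the constraint (2), the feedback exponent exists for every $P>0$ and $\rho\in\mathbb R$, and
$$
E_{\rm fb}(P,\rho)=\max_{0\le s\le1}\left\{F_s^{\rm fb}(P)+(1-s)\rho\right\},
$$
where
$$
F_s^{\rm fb}(P)=I_s+\frac12\inf_{Y\in\mathcal A,\ \lambda>\max q_{s,Y}}\left\{\lambda P+\left\langle\log\frac{\lambda-b_s}{\lambda-q_{s,Y}}\right\rangle\right\}. \tag{5}
$$

The integrand in (5) equals $-\log\left(1-W_s|Y-Y_s^\circ|^2/(\lambda-b_s)\right)$, so the minimization is jointly convex in $(\lambda,Y)$. For fixed $\lambda$ it is a minimum-entropy $H^\infty$ model-matching problem [13].

If noncausal $Y$ were allowed in (5), the choice $Y=Y_s^\circ$ would return $F_s^{\rm ol}$. The reason is that errors occur when the noise makes the data resemble a system lying between the two models. Against a fixed input, the most damaging noise may anticipate the input. Against a good feedback policy, it can only imitate a causal system.

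The next lemma describes these intermediate systems, which have the form $y=Yu+Kw$ with white noise $w$. Let $\lambda>0$, and let $Y,K$ be real polynomials with $K(0)>0$. Call $(\lambda,Y,K)$ *$s$-feasible* if, on the unit circle,
$$
\sum_ns_n\frac{|(Y-G_n)\xi+K\zeta|^2}{S_n}\le\lambda|\xi|^2+|\zeta|^2\qquad\text{for all }\xi,\zeta\in\mathbb C. \tag{6}
$$
Call it *strictly $s$-feasible* if the inequality is strict for $(\xi,\zeta)\ne0$.

**Lemma 1.** $F_s^{\rm fb}(P)$ is the infimum of
$$
\tfrac12\lambda P+\sum_ns_n\log\frac{\sigma_n}{K(0)} \tag{7}
$$
over the $s$-feasible triples, and also over the strictly $s$-feasible ones.

### A. Policies That Approach the Optimal Exponent

Fix $0<s<1$ and put $\sigma=\sigma_1^s\sigma_2^{1-s}$. On a block of $m$ samples, the residuals are $\mathbf H_n^{-1}(y-\mathbf G_nu)+o_n$. Here $\mathbf G_n$ and $\mathbf H_n$ are the lower triangular Toeplitz matrices of $G_n$ and $H_n$. The offset $o=(o_1,o_2)$ is known from earlier data. Define
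$$
f_o(y,u)=(2\pi\sigma^2)^{-m/2}\exp\Big(-\tfrac12\sum_ns_n\left|\mathbf H_n^{-1}(y-\mathbf G_nu)+o_n\right|^2\Big).
$$
For an energy price $\lambda\ge0$ and an amplitude limit $A\ge0$, consider the recursion
$$
V_m^A=f_o(y,u)\,e^{\lambda|u|^2/2},\qquad V_t^A=\min_{|u(t)|\le A}\int_{\mathbb R}V_{t+1}^A\,dy(t). \tag{8}
$$
Thus $V_t^A$ depends on $\lambda$, $o$ and the first $t$ inputs and outputs of the block.

**Lemma 2.** The minima in (8) are attained by measurable rules. For all $\Lambda,\varepsilon>0$ there are $m$ and $A$ such that
$$
e^{-\lambda Pm/2}\,V_0^A(\lambda,o)<e^{-m(F_s^{\rm fb}(P)-\varepsilon)}\qquad\text{for all }\lambda\in[0,\Lambda]\text{ and all }o. \tag{9}
$$

Pricing energy does not by itself enforce (2) on every record. We therefore let the price rise with the energy overdraft $X$.

**Algorithm 1.** Given $s$ and $\varepsilon$, put $\Lambda=1+2F_s^{\rm fb}(P)/P$. Take $m$ and $A$ from Lemma 2, and put $\bar X=\Lambda m(A^2+P)^2/(4\varepsilon)$.

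*Step 1.* Apply $u=0$ for $T_0$ samples, where $\sqrt T\le T_0<\sqrt T+m$ and $m$ divides $T-T_0$. Set $X=0$.

*Step 2.* On each following block, use the minimizers of (8) with $\lambda=\Lambda X/\bar X$ if $X<\bar X$. Use $u=0$ otherwise. Then replace $X$ by $\max\{0,X+|u|^2-Pm\}$, where $|u|^2$ is the energy of the block.

*Step 3.* Compute $\tilde p_n=\prod_{t=T_0}^{T-1}(2\pi\sigma_n^2)^{-1/2}e^{-r_n(t)^2/2}$. Select model 1 if $\tilde p_1\ge e^{-\rho T}\tilde p_2$, and model 2 otherwise.

The proof of Theorem 1 shows that this policy has exponent at least $F_s^{\rm fb}(P)+(1-s)\rho-2\varepsilon$. For large $T$ it satisfies both (2) and $|u|^2\le PT$.

## IV. THE GAIN FROM FEEDBACK

### A. When Feedback Helps

Put $D_s^2=\inf_{Y\in\mathcal A}\langle W_s|Y-Y_s^\circ|^2\rangle$ and $\lambda_s=\inf_{Y\in\mathcal A}\max q_{s,Y}$.

**Proposition 2.**

1. $F_s^{\rm fb}(P)\ge I_s+\max\{D_s\sqrt P,\ \lambda_sP/2\}$, and $F_s^{\rm fb}(P)/P\to\lambda_s/2$ as $P\to\infty$.
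2. If $G_1=G_2$ or $S_1/S_2$ is constant, then $E_{\rm fb}=E_{\rm ol}$.
3. Otherwise, let $s$ maximize $F_s^{\rm ol}(P)$. Then $E_{\rm fb}(P)>E_{\rm ol}(P)$, except possibly when $G_1-G_2$ vanishes at every zero of $s+(1-s)S_1/S_2$ in $|z|<1$. At most finitely many $s\in(0,1)$ have this property.

So when $D_s>0$, a weak feedback input adds at least order $\sqrt P$ to $I_s$. A weak open-loop input adds only order $P$.

### B. The Largest Gain

For $d\ge1$, let $\Gamma_d$ be the supremum of $E_{\rm fb}(P)/E_{\rm ol}(P)$ over all $P>0$ and all pairs $(G_1,H_1)\ne(G_2,H_2)$ for which $H_1/H_2$ has degree at most $d$. The orders of $G_1$ and $G_2$ are unrestricted.

The answer involves the Butterworth polynomial
$$
B(p)=\prod_{k=1}^d(p+e^{i\theta_k})=\sum_{j=0}^da_jp^j,\qquad\theta_k=\frac{(2k-1-d)\pi}{2d}.
$$
Put $c_d=\sum_ja_j^2$. For $d=1,\dots,5$ its values are $2,\ 4,\ 10,\ 27.3\ldots,\ 77.7\ldots$

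**Theorem 2.** Under Assumptions 1–3 and the constraint (2), for every $d\ge1$,
$$
\tfrac18\,c_d^2\le\Gamma_d\le42\,c_d^2 .
$$
Hence $\Gamma_d$ lies between two absolute positive multiples of $e^{8\mathsf Gd/\pi}/d$. The lower bound already holds for the supremum over models in which all four filters are polynomials of degree at most $d$.

For example, there are fifth-order models for which feedback multiplies the best open-loop exponent by more than 750. Both bounds rest on the following estimate for a Bézout equation.

**Lemma 3.** Let $f_1,f_2$ be analytic in $\operatorname{Re}p>0$ with
$$
f_1(p)+p^df_2(p)=B(p). \tag{10}
$$
Then $\sup(|f_1|^2+|f_2|^2)\ge c_d^2/4$. Some solution of (10) has $\sup(|f_1|^2+|f_2|^2)\le4c_d^2$. Moreover, $c_d$ lies between two absolute positive multiples of $e^{4\mathsf Gd/\pi}/\sqrt d$.

The size of the largest gain does not depend on the interval form of (2).

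**Proposition 3.** Replace (2) by $|u|^2\le PT$ and take $\rho=0$. Let $E_{\rm fb}(P)$ and $E_{\rm ol}(P)$ still denote the values in Theorem 1 and Proposition 1. Then every limit point of $-\frac1T\log R_T^{\rm fb}$ lies in $[E_{\rm fb}(P),2E_{\rm fb}(P)]$. Every limit point of $-\frac1T\log R_T^{\rm ol}$ is at least $E_{\rm ol}(P)$, with equality if both disturbances $H_ne+\Xi_nx_n$ are stationary. Consequently, the largest gain under this constraint lies between $c_d^2/8$ and $84c_d^2$.

**Remark 1.** The Kullback–Leibler criterion discussed in [1] does not reveal this effect. Take zero initial conditions and write $H_1/H_2=\eta+\tilde H$ with $\tilde H(0)=0$. Under any policy the divergence of $p_1$ from $p_2$ is
$$
\tfrac T2\left(\eta^2-1-\log\eta^2\right)+\tfrac12\,\mathbb E_1\left|H_2^{-1}(G_1-G_2)u+\tilde He\right|^2 .
$$
In open loop the cross term vanishes. Since $|v+w|^2\le2|v|^2+2|w|^2$, feedback at most doubles the best divergence rate.

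## V. AN EXAMPLE

Suppose that a fault changes a direct gain and turns high-pass noise into low-pass noise:
$$
G_1-G_2=1,\qquad H_1=(1-\gamma z)^d,\qquad H_2=(1+\gamma z)^d,\qquad 0<\gamma<1,\quad d\ge2 .
$$
For any pair of models,
$$
\max_{0\le s\le1}b_s=\frac{|G_1-G_2|^2}{(|H_1|+|H_2|)^2}\quad\text{at each frequency}. \tag{11}
$$
Here $|H_1|+|H_2|\ge2(1+\gamma^2)^{d/2}$ by convexity, so $b_s$ is largest at $s=1/2$ and $z=i$. Also, $I_s$ is concave and symmetric about $s=1/2$. Therefore
$$
E_{\rm ol}(P)=I_{1/2}+\frac{P}{8(1+\gamma^2)^d}.
$$
For each $Y\in\mathcal A$, the function $\frac12\sum_n|(Y-G_n)/H_n|^2$ is subharmonic and is at least $1/4$ at $z=0$. Thus $\lambda_{1/2}\ge1/4$, and
$$
E_{\rm fb}(P)\ge I_{1/2}+P/8 .
$$

A binary policy explains the term $P/8$. With zero initial conditions, the one-step predictions of the two models differ by $u(t)+\delta(t)$, where $\delta(t)$ is known from the past. Choose $u(t)=\pm\sqrt P$ with the sign of $\delta(t)$. The two predictive densities then have unit variance and means at least $\sqrt P$ apart. The Bhattacharyya bound gives $\alpha_1+\alpha_2\le e^{-PT/8}$ for every $T$.

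An open-loop input cannot do this, because at every frequency one of the two noises masks it. At high power the gain is at least $(1+\gamma^2)^d$, which tends to $2^d$ as $\gamma\to1$. The proof of Theorem 2 keeps these noise filters and shapes $G_1-G_2$, which raises the base from $2$ to $\kappa$.

## VI. CONCLUSION

For two stable linear Gaussian models under the power constraint (2), the optimal closed-loop error exponent is given by a one-parameter family of convex $H^\infty$ problems. It differs from the open-loop exponent through a causality constraint. Feedback does not improve the exponent when the noise spectra are proportional. Otherwise it can multiply the exponent by a factor of order $\kappa^d/d$, and by no more.

Unknown noise levels, multivariable systems and more than two models are not treated here. Under a constraint on total energy alone, we have determined the feedback exponent only within a factor of two.

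## APPENDIX

### A. Proof of Proposition 1

By conditioning on the seed, we may take $u$ deterministic. By (2), $|u|^2\le PT+o(T)$ and $|u|_\infty=o(\sqrt T)$. Let $\mathsf T(f)$ be the $T\times T$ Toeplitz matrix with symbol $f$.

Under model $n$, $y$ is Gaussian with a covariance $\Sigma_n$ satisfying $C^{-1}I\preceq\Sigma_n\preceq CI$. The two means differ by $\delta=\mathsf T(G_1-G_2)u+O(1)$ in norm. Put $\Sigma=s\Sigma_2+(1-s)\Sigma_1$ and $S=sS_2+(1-s)S_1$. Then
$$
-\log\int p_1^sp_2^{1-s}=\frac12\log\frac{\det\Sigma}{(\det\Sigma_1)^{1-s}(\det\Sigma_2)^s}+\frac{s(1-s)}2\,\delta'\Sigma^{-1}\delta . \tag{12}
$$
The absolute values of the entries of $\Sigma_n-\mathsf T(S_n)$ have a bounded sum. The same holds for $\mathsf T(f)\mathsf T(g)-\mathsf T(fg)$ when $f$ and $g$ have exponentially decaying Fourier coefficients. By Szegő's theorem, the first term in (12) is $TI_s+o(T)$.

The vector $v=\mathsf T((G_1-G_2)/S)u$ satisfies $|\Sigma v-\delta|\le C(1+|u|_\infty)$. So the second term in (12) is $\frac12u'\mathsf T(b_s)u+o(T)$. Both estimates are uniform in $s$ and $u$. Hence (12) is at most $TF_s^{\rm ol}(P)+o(T)$. Equality holds for a sinusoid of power $P$ at a peak of $b_s$, which is admissible for large $T$.

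The best test has weighted error $\int\min\{p_1,e^{-\rho T}p_2\}$. This is at most $Z_s=\int p_1^s(e^{-\rho T}p_2)^{1-s}$ for every $s$. For the reverse bound we use the tilting argument of [17]. Let $s$ minimize $Z_s$ and put $L=\log(p_1/p_2)+\rho T$. Let $\mathbb E$ refer to the Gaussian density proportional to $p_1^sp_2^{1-s}$. Minimality gives $(1-s)\mathbb EL\ge0$ and $s\,\mathbb EL\le0$, and $L$ has variance $O(T)$. By Jensen's inequality,
$$
\int\min\{p_1,e^{-\rho T}p_2\}=Z_s\,\mathbb E\,e^{\min\{(1-s)L,\,-sL\}}\ge Z_se^{-\mathbb E|L-\mathbb EL|}\ge Z_se^{-C\sqrt T}.\qquad\blacksquare
$$

### B. Proof of Lemma 1

We drop subscripts. Taking $\zeta=0$ in (6) gives $\lambda\ge\max q$, and increasing $\lambda$ preserves (6). So we may assume $\lambda>\max q$. The left side of (6) equals $b|\xi|^2+W|(Y-Y^\circ)\xi+K\zeta|^2$. By the Cauchy–Schwarz inequality and its equality case, (6) is equivalent to
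$$
\frac{W|Y-Y^\circ|^2}{\lambda-b}+W|K|^2\le1,\qquad\text{that is,}\qquad|K|^2\le\Omega:=\frac{\lambda-q}{(\lambda-b)W}.
$$
Strict inequality here gives strict feasibility.

Jensen's formula gives $\log K(0)\le\frac12\langle\log\Omega\rangle$. Conversely, approximate $\Omega$ uniformly, and strictly from below, by positive even trigonometric polynomials. Their Fejér–Riesz factors without zeros in the disc have $\log K(0)\to\frac12\langle\log\Omega\rangle$. Substituting in (7) gives (5) with $Y$ restricted to polynomials. Polynomials are dense in $\mathcal A$, so the infimum is unchanged. ∎

### C. Proof of Lemma 2

Write $F=F_s^{\rm fb}(P)$.

*Step 1: completing squares.* Fix $\lambda\in[0,\Lambda]$ and $o$. For $\lambda'\in(\lambda,\lambda+1/m)$, put
$$
\Phi=\sum_ns_n\left|\mathbf H_n^{-1}(y-\mathbf G_nu)+o_n\right|^2-\lambda'|u|^2 ,
$$
so that $f_oe^{\lambda|u|^2/2}\le(2\pi\sigma^2)^{-m/2}e^{-\Phi/2}$.

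Complete squares in the order $y(m-1),u(m-1),\dots,y(0),u(0)$. The principal minors involved are polynomials in $\lambda'$. None vanishes identically, because the quadratic part of $\Phi$ is positive definite in $y$. Choose $\lambda'$ outside their zeros. Then
$$
\Phi=\sum_t\mu_t\tilde y_t^2-\sum_t\nu_t\tilde u_t^2+\Phi_0, \tag{13}
$$
where $\mu_t,\nu_t$ are nonzero and independent of $o$, and $\Phi_0$ is a constant. Each $\tilde u_t$ or $\tilde y_t$ is $u(t)$ or $y(t)$ minus an affine function of the variables preceding it in the list $u(0),y(0),u(1),y(1),\dots$. When $o=0$, these functions are linear and $\Phi_0=0$.

If $\nu_\tau>0$ for all $\tau>t$, then $\mu_t>0$. To see this, take $o=0$, $u=0$, $y(\tau)=0$ for $\tau<t$, and $y(t)=1$. Choose the later outputs so that $\tilde y_\tau=0$. Then $0<\Phi\le\mu_t$.

*Step 2: an unbounded policy.* We claim that some measurable policy on the block satisfies
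$$
e^{-\lambda Pm/2}\int f_o\,e^{\lambda|u|^2/2}\,dy\le e^{-mF+C\sqrt m}, \tag{14}
$$
with $C$ independent of $m$, $\lambda$ and $o$.

Suppose first that some $\nu_t$ is negative, and take the largest such $t$. Then $\mu_\tau>0$ for $\tau\ge t$. Use $u(\tau)=0$ for $\tau<t$, and $\tilde u_\tau=0$ for $\tau>t$. Given $M$, choose $u(t)$ so large, as a function of the past, that
$$
\Phi\ge M+\sum_{\tau<t}y(\tau)^2+\sum_{\tau\ge t}\mu_\tau\tilde y_\tau^2 .
$$
The integral in (14) tends to zero as $M\to\infty$, so (14) holds.

Suppose now that all $\nu_t$ are positive, so that all $\mu_t$ are positive too. Taking $u=0$ and $\tilde y=0$ shows that $\Phi_0\ge0$. The policy $\tilde u=0$ therefore gives
$$
\int f_o\,e^{\lambda|u|^2/2}\,dy\le\sigma^{-m}\prod_t\mu_t^{-1/2}. \tag{15}
$$
To bound this product, take $o=0$ and put $w_t=\sqrt{\mu_t}\,\tilde y_t$. Solving for $y$ gives $y=\mathbf Yu+\mathbf Kw$, with lower triangular matrices and $\mathbf K_{tt}=\mu_t^{-1/2}$. By (13),
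$$
\sum_ns_n\left|\mathbf H_n^{-1}\big((\mathbf Y-\mathbf G_n)u+\mathbf Kw\big)\right|^2\le\lambda'|u|^2+|w|^2 \tag{16}
$$
for all real $u,w$, and hence for all complex ones. In particular, the operator norms of $\mathbf Y$ and $\mathbf K$ are at most $C$.

For $|z|=1$, let $v=m^{-1/2}(z^{-t})_{t=0}^{m-1}$. Put $Y(z)=v^*\mathbf Yv$ and $K(z)=v^*\mathbf Kv$. These are real polynomials in $z$, because the matrices are lower triangular. Also,
$$
K(0)=\frac1m\sum_t\mu_t^{-1/2}\ge\Big(\prod_t\mu_t^{-1/2}\Big)^{1/m}. \tag{17}
$$
If $g$ is stable with Toeplitz matrix $\mathbf g$, exponential decay gives $|v^*\mathbf g-g(z)v^*|\le C/\sqrt m$. Put $u=\xi v$ and $w=\zeta v$ in (16), and project each vector on the left onto $v$. This yields
$$
\sum_ns_n\frac{|(Y-G_n)\xi+K\zeta|^2}{S_n}\le(\lambda'+\delta)|\xi|^2+(1+\delta)|\zeta|^2,\qquad\delta=C/\sqrt m .
$$
Thus $(\lambda'+\delta,\,Y,\,K/\sqrt{1+\delta})$ is $s$-feasible. Lemma 1 gives $\log(K(0)/\sigma)\le\lambda P/2-F+C/\sqrt m$. With (15) and (17), this proves (14). Now fix $m$ so that $C\sqrt m<\varepsilon m$ in (14).

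*Step 3: bounded amplitudes.* The functions $V_t^A$ decrease with $A$. They are dominated by $V_t^0$, which is a Gaussian function of the outputs whose parameters depend continuously on the other variables. By backward induction and dominated convergence, $V_t^A$ and the integrals in (8) are continuous in all their arguments. The smallest minimizer in (8) is therefore a measurable rule.

Dominated convergence also shows that $V_t^\infty=\inf_AV_t^A$ satisfies
$$
V_t^\infty=\inf_{u(t)\in\mathbb R}\int V_{t+1}^\infty\,dy(t).
$$
Hence $V_0^\infty$ is at most the integral in (14). So for each $(\lambda,o)$, inequality (9) holds for some $A$.

It remains to choose $A$ uniformly. Translating $y$ reduces the problem to $o_1=0$. Then $V_0^0\to0$ as $|o_2|\to\infty$, independently of $\lambda$. So (9) holds for all $A$ outside a compact set of pairs $(\lambda,o)$. The sets on which (9) holds are open, increase with $A$, and cover this compact set. One value of $A$ therefore suffices. ∎

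### D. Proof of Theorem 1

Strict feasibility is an open condition on $s$. By Lemma 1, $F_s^{\rm fb}$ is therefore upper semicontinuous in $s$, and the maximum in the theorem is attained. Call it $E$.

*Achievability.* For $s\in\{0,1\}$ we have $F_s^{\rm fb}=0$, and a constant decision has exponent $(1-s)\rho$. For $0<s<1$, write $F=F_s^{\rm fb}(P)$ and run Algorithm 1.

The overdraft never exceeds $\bar X+mA^2$. The energy of a run of whole blocks exceeds $P$ times its length by at most the overdraft at its end. Hence (2) holds with the constant allowance $\bar X+3mA^2$. Because of Step 1, also $|u|^2\le PT$ for large $T$.

Let $\psi(X)=0$ for $X\le0$, and $\psi'(X)=\frac\Lambda2\min\{X/\bar X,1\}$ for $X\ge0$. Consider a block that moves the overdraft from $X$ to $X^+$, and put $\lambda=2\psi'(X)$. By Taylor's theorem and the choice of $\bar X$,
$$
\psi(X^+)=\psi(X+|u|^2-Pm)\le\psi(X)+\tfrac\lambda2(|u|^2-Pm)+m\varepsilon .
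$$
It follows that, whatever the past,
$$
\int f_o\,e^{\psi(X^+)-\psi(X)}\,dy\le e^{-m(F-2\varepsilon)}. \tag{18}
$$
For $X<\bar X$, this follows from Lemma 2. For $X\ge\bar X$, we have $u=0$ and $\lambda=\Lambda\ge2F/P$, and $\int f_o\,dy\le1$ by Hölder's inequality.

The product of the functions $f_o$ over the blocks is $\tilde p_1^s\tilde p_2^{1-s}$. Apply (18) from the last block to the first, and use $\psi\ge0=\psi(0)$. For any values of the first $T_0$ outputs, this gives
$$
\int\tilde p_1^s\tilde p_2^{1-s}\le e^{-(T-T_0)(F-2\varepsilon)}.
$$
Each $\tilde p_n$ is a probability density for the remaining outputs. So the errors $\tilde\alpha_n$ of the test under these densities satisfy
$$
\tilde\alpha_1+e^{-\rho T}\tilde\alpha_2=\int\min\{\tilde p_1,e^{-\rho T}\tilde p_2\}\le e^{-T(F+(1-s)\rho-2\varepsilon)+o(T)}. \tag{19}
$$

Finally, we account for the initial conditions. Let $h$ be the restriction of $h_n$ to $T_0\le t<T$. Then $|h|\le Ce^{-\sqrt T/C}|x_n|$, so $\Pr(|h|>1)$ decays faster than any exponential in $T$. Given $x_n$ and the first $T_0$ outputs, the true density is $\tilde p_n\exp(h'r_n-|h|^2/2)$. Under $\tilde p_n$, the remaining residuals are standard normal. When $|h|\le1$, Hölder's inequality therefore bounds the true conditional error by $e^{(k-1)/2}\tilde\alpha_n^{1-1/k}$, for every $k>1$. Use (19), and let $T\to\infty$ and then $k\to\infty$. The exponent is at least $F+(1-s)\rho-2\varepsilon$.

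*Converse.* Fix $\varepsilon>0$. By Lemma 1, each $s\in[0,1]$ has a strictly feasible triple for which (7) plus $(1-s)\rho$ is less than $E+\varepsilon$. Both properties persist for nearby $s$. So finitely many triples serve all $s$. The constants $C$ below may depend on this finite family.

By conditioning on the seed, it suffices to treat a deterministic admissible policy. All estimates will be uniform in the policy. Fix $J$, and divide the horizon into $J$ blocks whose lengths $T_j$ differ by at most one.

We construct an auxiliary law for $y$ from a standard normal vector $w\in\mathbb R^T$. At the start of block $j$, we select a weight $s^j$ from the past, by a rule given below. Let $(\lambda_j,Y_j,K_j)$ be the first triple in the family that serves $s^j$. Let $u^j$ and $w^j$ be $u$ and $w$ restricted to block $j$ and extended by zero. Set
$$
y=\sum_j(Y_ju^j+K_jw^j),
$$
with $u$ generated from $y$ by the policy. This defines $y$ recursively. Since $K_j(0)>0$, the map $w\mapsto y$ is invertible, and $y$ has density
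$$
Q(y)=(2\pi)^{-T/2}e^{-|w|^2/2}\prod_jK_j(0)^{-T_j}.
$$

Let $r_n^j=H_n^{-1}\big((Y_j-G_n)u^j+K_jw^j\big)$, regarded as an infinite sequence. Put $\rho_1=0$, $\rho_2=\rho$, and
$$
\ell_n^j=T_j\Big(\log\frac{\sigma_n}{K_j(0)}+\rho_n\Big)+\tfrac12|r_n^j|^2-\tfrac12|w^j|^2 .
$$
These numbers are known at the end of block $j$. By Parseval's identity, (6) and (2),
$$
s^j\ell_1^j+(1-s^j)\ell_2^j\le T_j(E+\varepsilon)+C\beta_T . \tag{20}
$$
Let $\mathcal E$ be the event that $|w|_\infty\le\log T$ and $|w^j|^2\le2T_j$ for all $j$. Its probability tends to one. On $\mathcal E$ we have $|\ell_n^j|\le CT/J$ for large $T$, with $C$ independent of $J$.

We now specify the weights. Put $\eta=\sqrt J/T$ and $\Psi(L_1,L_2)=\eta^{-1}\log(e^{\eta L_1}+e^{\eta L_2})$. Let $(s^j,1-s^j)$ be the gradient of $\Psi$ at $L_n=\sum_{i<j}\ell_n^i$. We have $\Psi\ge\max_nL_n$, and the Hessian of $\Psi$ is at most $\eta I$. Summing (20) therefore gives, on $\mathcal E$,
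$$
\max_n\sum_j\ell_n^j\le\frac{\log2}\eta+T(E+\varepsilon)+CJ\beta_T+\frac{C\eta T^2}J\le T\Big(E+\varepsilon+\frac C{\sqrt J}\Big)+o(T). \tag{21}
$$

On the horizon, $r_n=\sum_jr_n^j$. By exponential decay, the part of $r_n^j$ after block $j$ has norm at most $C(|u|_\infty+|w|_\infty)$. On $\mathcal E$ this is $o(\sqrt T)$, by (2). The parts inside the blocks have disjoint supports. Hence $|r_n|^2\le\sum_j|r_n^j|^2+o(T)$, and this is $O(T)$. Jensen's inequality in (3) gives
$$
-\log p_n\le\tfrac T2\log(2\pi\sigma_n^2)+\tfrac12|r_n|^2+C|r_n|+C .
$$
Therefore, on $\mathcal E$,
$$
\log(Q/p_n)+\rho_nT\le\sum_j\ell_n^j+o(T). \tag{22}
$$
By (21) and (22), every test satisfies
$$
\alpha_1+e^{-\rho T}\alpha_2\ge\int_{\mathcal E}\min\{p_1,e^{-\rho T}p_2\}\ge Q(\mathcal E)\,e^{-T(E+\varepsilon+C/\sqrt J)-o(T)}.
$$
Let $T\to\infty$, then $J\to\infty$, then $\varepsilon\to0$. ∎

### E. Proof of Proposition 2

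The integrand in (5) is at least $(q_{s,Y}-b_s)/\lambda$. Hence
$$
F_s^{\rm fb}(P)\ge I_s+\tfrac12\inf_{\lambda>\lambda_s}\left(\lambda P+D_s^2/\lambda\right), \tag{23}
$$
which gives the lower bounds in part 1. Taking $\lambda=\max q_{s,Y}+1/P$ in (5) gives
$$
F_s^{\rm fb}(P)\le I_s+\tfrac12\big(\lambda_sP+1+\log(1+\lambda_sP)\big),
$$
and the limit follows. In part 2, $Y_s^\circ$ is stable for every $s$, so we may take $Y=Y_s^\circ$.

In part 3, the maximizing $s$ lies in $(0,1)$, since $I_{1/2}>0$ and $F_0^{\rm ol}=F_1^{\rm ol}=0$. For any $s\in(0,1)$,
$$
Y_s^\circ=G_2+(G_1-G_2)\,\frac s{s+(1-s)S_1/S_2}.
$$
Outside the exceptional case, $Y_s^\circ$ has a pole in the disc, so $D_s>0$. Since $\lambda_s\ge\max b_s$, (23) then gives $F_s^{\rm fb}>F_s^{\rm ol}$.

The last fraction is nonconstant, and it is real and finite on the circle. It therefore has a pole in the disc. Each of the finitely many zeros of $G_1-G_2$ is such a pole for at most one $s$. So only finitely many $s$ are exceptional. ∎

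### F. Proof of Lemma 3

Put $\vartheta=\pi/(2d)$ and $p_k=e^{i\theta_k}$. We use the classical identities [18]
$$
|B(i\omega)|^2=1+\omega^{2d},\qquad a_k=a_{d-k}=\prod_{j=1}^k\frac{\cos((j-1)\vartheta)}{\sin(j\vartheta)}. \tag{24}
$$
The maximum principle, applied to $|1/B|^2+|p^d/B|^2$, gives
$$
1+|p|^{2d}\le|B(p)|^2\qquad\text{for }\operatorname{Re}p\ge0. \tag{25}
$$

*Upper bound.* Write $B^2=A_1+p^dA_2$ with $\deg A_1<d$ and $\deg A_2=d$. Then $f_n=A_n/B$ solves (10). The ratios $a_k/a_{k-1}$ decrease, so the coefficients of $B$ are positive and log-concave. So are those of $B^2$, since convolution preserves log-concavity. By the Cauchy–Schwarz inequality, the coefficients of $B^2$ are at most $c_d$.

For $\omega>0$, the real and imaginary parts of $A_n(i\omega)$ are alternating sums of log-concave, hence unimodal, positive sequences. Such a sum is at most its largest term in absolute value, because each superlevel set of the sequence is an interval. Hence
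$$
|A_n(i\omega)|^2\le2c_d^2\max\{1,\omega^{2d}\}\le2c_d^2|B(i\omega)|^2 .
$$
By symmetry and the maximum principle, $|f_1|^2+|f_2|^2\le4c_d^2$ in the half-plane.

*Lower bound.* Let $|f_1|^2+|f_2|^2\le M^2$, and put $g=(f_2-(-p)^df_1)/B$. By (25), $|g|\le M$. Since $p_k^{2d}=(-1)^{d+1}$, equation (10) gives
$$
g(p_k)=p_k^{-d}=(-1)^k\,i^{d+1}.
$$
The function $\Theta(p)=B(-p)/B(p)$ has modulus one on the imaginary axis and simple zeros at the $p_k$. On the unit circle,
$$
\Theta(e^{i\theta})=(-i)^d\prod_j\tan\frac{\theta-\theta_j}2 .
$$
Differentiating at $\theta_k$ gives $ip_k\Theta'(p_k)=(-i)^d(-1)^{d-k}/(2w_k)$, where, by (24),
$$
w_k=\prod_{j=1}^{k-1}\cot(j\vartheta)\prod_{j=1}^{d-k}\cot(j\vartheta)=a_k^2\sin^2(k\vartheta).
$$
Also, $p_k/(1+p_k)^2=1/(4\cos^2(\theta_k/2))$. So the residue of $g/((1+p)^2\Theta)$ at $p_k$ equals $w_k/(2\cos^2(\theta_k/2))$ times a unimodular constant that does not depend on $k$. Integrating along vertical lines that approach the imaginary axis, we obtain
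$$
\frac12\sum_kw_k\le\frac M{2\pi}\int_{\mathbb R}\frac{d\omega}{1+\omega^2}=\frac M2 .
$$
Pairing $k$ with $d-k$ shows that $\sum_kw_k=c_d/2$. Hence $M\ge c_d/2$.

*Size of $c_d$.* By Parseval's identity, $c_d$ is the mean of $|B(e^{i\theta})|^2$ over $|\theta|\le\pi$. Moreover,
$$
\frac{|B(e^{i\theta})|^2}{B(1)^2}=\prod_k\frac{|\cos\theta+\cos\theta_k|}{1+\cos\theta_k}.
$$
Each factor is at most $1$, and is at least $\cos\theta$ when $|\theta|\le\pi/2$. At least $d/3$ indices have $|\theta_k|\le\pi/3$. For those, the factor is at most $\max\{\cos^2(\theta/2),1/3\}\le e^{-\theta^2/10}$. So $c_d$ is within absolute constant factors of $B(1)^2/\sqrt d$. Finally,
$$
\log B(1)=\sum_k\log\Big(2\cos\frac{\theta_k}2\Big)=\frac d\pi\int_{-\pi/2}^{\pi/2}\log\Big(2\cos\frac\theta2\Big)d\theta+O(1)=\frac{2\mathsf Gd}\pi+O(1).\qquad\blacksquare
$$

### G. Proof of Theorem 2

*Upper bound.* We may assume $G_1\ne G_2$. Fix $0<s<1$, drop it from the subscripts, and put $\Gamma=4c_d^2$.

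The function $H_1/H_2$ is a positive constant times $d$ factors of the form $(1-\xi z)/(1-\zeta z)$ with $|\xi|,|\zeta|<1$. Each factor maps the closed unit disc onto a closed disc or a point, which avoids the origin. After a rotation, it therefore has positive real part. Multiply the principal $d$-th roots of the rotated factors and rescale. This gives a function $p(z)$, analytic on the closed disc, with $\operatorname{Re}p>0$ and
$$
|p|^{2d}=\frac{(1-s)S_1}{sS_2}\quad\text{on the unit circle}.
$$
Take the solution $f_1,f_2$ from the upper bound in Lemma 3. Put $\chi=f_1(p)/B(p)$ and $Y_1=G_2+\chi(G_1-G_2)$. By (4), (10) and (25),
$$
q_{Y_1}=b\,(1+|p|^{2d})\Big(|\chi|^2+\frac{|1-\chi|^2}{|p|^{2d}}\Big)=b\,\frac{1+|p|^{2d}}{|B(p)|^2}\left(|f_1|^2+|f_2|^2\right)\le\Gamma b .
$$
Replace $Y_1(z)$ by $\frac12\big(Y_1(z)+\overline{Y_1(\bar z)}\big)$. Then $Y_1\in\mathcal A$, and the bound persists by convexity. Thus
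$$
\sqrt W\,|Y_1-Y^\circ|\le\sqrt{(\Gamma-1)b}. \tag{26}
$$

This controls $\lambda$ in (5). To control the logarithmic term as well, we modify $Y_1$ where the two spectra are close. Let $x=\log|H_1/H_2|$ and $Y_0=sG_1+(1-s)G_2$. A direct computation gives
$$
\sqrt W\,|Y_0-Y^\circ|=2\sqrt{s(1-s)b}\,\sinh|x|\le\sqrt b\,\sinh|x|. \tag{27}
$$
Let $\varphi$ be the outer function with $|\varphi|=e^{-|x|}$ on the circle and $\varphi(0)=e^{-\langle|x|\rangle}$. It belongs to $\mathcal A$, because $|x|$ is even and Lipschitz. Note that
$$
|\varphi|\sinh|x|=\tfrac12(1-|\varphi|^2)\le1-|\varphi|\le|1-\varphi| .
$$
Put $Y=\varphi Y_0+(1-\varphi)Y_1$. By (26) and (27),
$$
q_Y-b\le b\,|1-\varphi|^2\big(1+\sqrt{\Gamma-1}\big)^2\le2\Gamma b\,|1-\varphi|^2 .
$$
In particular, $q_Y\le9\Gamma\max b$. With $\lambda=10\Gamma\max b$, we get
$$
\log\frac{\lambda-b}{\lambda-q_Y}\le\frac{q_Y-b}{\lambda-q_Y}\le2|1-\varphi|^2 .
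$$
Furthermore,
$$
\langle|1-\varphi|^2\rangle=1-2\varphi(0)+\langle e^{-2|x|}\rangle\le\left\langle e^{-2|x|}-1+2|x|\right\rangle\le4\langle\log\cosh x\rangle=8I_{1/2}.
$$
The second inequality follows by integrating $2(1-e^{-2t})\le4\tanh t$ over $0\le t\le|x|$. Substituting in (5) gives
$$
F_s^{\rm fb}(P)\le I_s+5\Gamma P\max b+8I_{1/2}\le(10\Gamma+8)E_{\rm ol}(P)\le42c_d^2E_{\rm ol}(P),
$$
since $c_d\ge2$. Maximizing over $s$ proves the upper bound.

*Lower bound.* For $0<\gamma<1$, put $p=(1-\gamma z)/(1+\gamma z)$ and
$$
H_1=(1-\gamma z)^d,\qquad H_2=(1+\gamma z)^d,\qquad G_1=H_2\,B(p),\qquad G_2=0 .
$$
These are polynomials in $z$ of degree at most $d$. By (11), $b_s\le|G_1|^2/(|H_1|^2+|H_2|^2)$. The right side is a continuous function of $\gamma z$ on the closed disc, and by (24) it equals $1$ when $|\gamma z|=1$. Hence
$$
\limsup_{\gamma\to1}\ \lim_{P\to\infty}\frac{E_{\rm ol}(P)}P\le\frac12 . \tag{28}
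$$

Suppose that, along a sequence $\gamma\to1$, there are $Y\in\mathcal A$ with $\max q_{1/2,Y}\le M^2/2$. Put $f_1=Y/H_2$ and $f_2=(G_1-Y)/H_1$. These satisfy (10), and $|f_1|^2+|f_2|^2\le M^2$ in the unit disc by the maximum principle. As functions of $p$, they are defined on discs that increase to the right half-plane. By Montel's theorem, a subsequence converges to a solution of (10) with the same bound. Lemma 3 then gives $M^2\ge c_d^2/4$.

Thus $\liminf_{\gamma\to1}\lambda_{1/2}\ge c_d^2/8$. By Proposition 2, $E_{\rm fb}(P)\ge\lambda_{1/2}P/2$. Together with (28), this gives $\Gamma_d\ge c_d^2/8$. The growth rate follows from Lemma 3. ∎

### H. Proof of Proposition 3

Algorithm 1 satisfies $|u|^2\le PT$ for large $T$. So does the optimal sinusoid, after scaling by $1-o(1)$. This gives both lower bounds.

For the feedback upper bound, use the construction in the converse of Theorem 1 with one block and $s=1/2$. Take a triple whose value (7) is below $F_{1/2}^{\rm fb}(P)+\varepsilon$. With one block, (22) requires no bound on $|u|_\infty$. On $\mathcal E$ we obtain
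$$
\log(Q/p_1)+\log(Q/p_2)\le2T\big(F_{1/2}^{\rm fb}(P)+\varepsilon\big)+o(T).
$$
By Markov's inequality, each term on the left is at least $-\varepsilon T$ with $Q$-probability tending to one. On the resulting event, both terms are at most $T(2F_{1/2}^{\rm fb}(P)+3\varepsilon)+o(T)$. Integrating $\min\{p_1,p_2\}$ over that event bounds the exponent by $2F_{1/2}^{\rm fb}(P)\le2E_{\rm fb}(P)$.

If the disturbances are stationary, then $\Sigma=\mathsf T(S)$ and $\delta=\mathsf T(G_1-G_2)u$ in (12). With $\hat u(z)=\sum_tu(t)z^t$, Parseval's identity gives
$$
\delta'\Sigma^{-1}\delta=\sup_v\,(2v'\delta-v'\Sigma v)\le\left\langle|G_1-G_2|^2|\hat u|^2/S\right\rangle .
$$
So the proof of Proposition 1 applies without any bound on $|u|_\infty$. The last assertion follows from Theorem 2, with stationary disturbances in its lower-bound example. ∎

## REFERENCES

[1] S. Cheong and I. R. Manchester, "Input design for model discrimination and fault detection via convex relaxation," arXiv:1310.7262, 2013.

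[2] F. Kerestecioğlu and M. B. Zarrop, "Input design for detection of abrupt changes in dynamical systems," *Int. J. Control*, vol. 59, 1994.

[3] L. Blackmore and B. Williams, "Finite horizon control design for optimal discrimination between several models," in *Proc. IEEE Conf. Decision and Control*, 2006.

[4] T. A. N. Heirung and A. Mesbah, "Input design for active fault diagnosis," *Annual Reviews in Control*, vol. 47, 2019.

[5] A. Esna Ashari, R. Nikoukhah, and S. L. Campbell, "Effects of feedback on active fault detection," *Automatica*, vol. 48, 2012.

[6] J. Noom, O. Soloviev, C. Smith, and M. Verhaegen, "Online input design for discrimination of linear models using concave minimization," arXiv:2401.05782, 2024.

[7] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] S. Nitinawarat, G. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, 2013.

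[9] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[10] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[11] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[12] K. Glover and J. C. Doyle, "State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity," *Systems & Control Letters*, vol. 11, 1988.

[13] D. Mustafa and K. Glover, *Minimum Entropy $H_\infty$ Control*. Springer, 1990.

[14] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, vol. 29, 1999.

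[16] S. V. Kislyakov, "Interpolation of $H^p$-spaces: some recent developments," *Israel Math. Conf. Proc.*, vol. 13, 1999.

[17] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, 1967.

[18] L. Weinberg, *Network Analysis and Synthesis*. McGraw-Hill, 1962.
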